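\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Util}{Util}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\off}{off}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Hirsch's Laws from Academic Collaboration:\\ Equilibria under Growth-Rate Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hirsch proposed that a researcher's h-index grows linearly, and that total citations are between 3 and 5 times its square. We derive laws of this form from strategic behavior. The setting is the Academic Collaboration game of Ma, Muthukrishnan, Thompson and Cormode, extended to $k$ authors per paper, finitely many talent levels, and random citations that arrive over time. Players maximize the long-run growth rate of their h-index. We assume that lifetime citations per unit of effort have mean at least one and finite variance, that the most efficient paper size is unique, and that a team can schedule papers of that size. The original model meets these assumptions.

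We prove that all equilibria stable against groups of $k$ players have the same long-run outcome, up to an average error that vanishes as the community grows. Researchers work in full teams of equal talent, h-indices grow at explicit linear rates, and citation profiles approach one limit shape. Total citations approach $\alpha h^2$, where $\alpha$ is independent of team size, talent and citation timing. Lognormal citations of log-variance $1.3$ give $\alpha\approx3.7$. When each talent class divides into teams, this outcome can be sustained against coalitions of every size.
\end{abstract}

\section{Introduction}

Academic careers differ in many ways, yet their citation records show regularities. Hirsch~\cite{Hirsch} argued that after $n$ years the h-index is about $mn$, for a slope $m$ that depends on the researcher. He also reported that total citations are about $\alpha h^2$, with $\alpha$ between 3 and 5. His explanation supposes that researchers publish papers of similar quality at a steady pace. But researchers choose their pace, their effort and their coauthors. Do the same laws hold when these choices are strategic?

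The Academic Collaboration (AC) game of Ma, Muthukrishnan, Thompson and Cormode~\cite{MMTC} makes this question precise. A researcher's yearly effort grows with her h-index, and she divides it among papers in order to raise that index. Their aim was to learn what kind of academic world such a motive produces. For two authors per paper they showed that fixed partnerships are stable when strategies are static, and unstable when strategies may change. This left the dynamic multi-player game without a prediction.

We supply one, taking a player's utility to be the long-run growth rate of her h-index. This is coarser than the overtaking criterion of~\cite{MMTC}. Strategies may depend arbitrarily on the past. We also allow larger teams and delayed citations, as~\cite{MMTC} proposed, together with luck and unequal talent. We need three assumptions, stated in Section~\ref{sec:model}: a moment condition on citations, a unique most efficient paper size, and the ability to schedule papers of that size. Under them, our contributions are:
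\begin{itemize}
\item \textbf{A description of all equilibria} (Theorem~\ref{thm:main}). Suppose the community is large and no group of at most $k$ players can profit by deviating. Then nearly all researchers nearly obey Hirsch's two laws, with explicit $m$ and $\alpha$, and their rescaled citation profiles are close to one curve. Nearly all effort goes to papers with $k$ authors of equal talent.
\item \textbf{Stability against every coalition} (Theorem~\ref{thm:strong}). If each talent class divides into teams of $k$, the laws hold exactly in a strategy profile that no coalition can improve upon, after any history.
\item \textbf{Efficiency} (Theorem~\ref{thm:welfare}). Measured against all profiles with convergent growth rates, and weighting players by talent, equilibria lose only an $O(1/N)$ fraction of welfare among $N$ players.
\end{itemize}

The main difficulty is to exclude irregular behavior. Players might take turns boosting one another, or alternate between stockpiling large papers and publishing many small ones. We find a quantity that is monotone along all such plays, as long as players do as well as they could in a team of their peers. We then show that it must be constant, which leaves only one way to play.

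\subsection{Related Work}

The closest work is~\cite{MMTC}. Besides the results above, it shows that two players who pool their effort achieve slope at least $1/2$, and it asks about the prices of anarchy and stability. Other games of scientific credit concern the choice of problems~\cite{KO} or the order of authors~\cite{AB}.

The explanations of Hirsch's laws that we know of are not strategic. Hirsch's model gives any $\alpha\ge2$, depending on an exogenous ratio of citation rate to publication rate, and Burrell~\cite{Burrell} studies a stochastic version. Yong~\cite{Yong} treats a citation profile as a uniformly random partition and obtains $\alpha\approx3.42$ from a theorem of Canfield, Corteel and Savage. Our citation model draws on the lognormal fits of Radicchi et al.~\cite{RFC}, the saturating citation curves of Wang et al.~\cite{WSB}, and the separation of luck from ability by Sinatra et al.~\cite{Sinatra}.

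Several of our tools are borrowed. Summing nonnegative losses against a bounded potential is the value-loss method of turnpike theory~\cite{McKenzie}. Fluid limits are standard in queueing theory~\cite{Dai}. Comparing a monotone quantity at very small and very large scales is a familiar device in geometric analysis. Deterring coalitions by punishment goes back to Aumann~\cite{Aumann} and Rubinstein~\cite{Rubinstein}.

\section{Methodology}

We first fix notation, and then define the model and the game.

\subsection{Preliminaries}

Let $A$ be a set of $N$ researchers. We write $p\ni a$ if $a$ is an author of paper $p$, and $\avg{f}=N^{-1}\sum_{a\in A}f(a)$. Table~\ref{tab:notation} lists the basic quantities, measured at the end of year $n$. Citation counts need not be integers.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline
$t_p,\ s_p$ & publication year and size (total effort) of paper $p$\\ \hline
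$F_n(a,y)$ & number of papers of $a$ with at least $y$ citations\\ \hline
$h_n(a)$ & h-index: the largest integer $h$ with $F_n(a,h)\ge h$\\ \hline
$C_n(a)$ & total citations, $\int_0^\infty F_n(a,y)\,dy$\\ \hline
$S_n(a)$ & total size of the papers of $a$ from years $1,\dots,n$\\ \hline
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\subsection{The h-Reinvestment Model with Luck, Aging and Talent}\label{sec:model}

The \emph{parameters} are integers $k\ge2$, $D\ge0$ and $\Theta\ge1$, and the law of a random sequence $0\le Z(0)\le Z(1)\le\cdots$ with limit $\xi$. Each researcher $a$ has a \emph{talent} $\theta_a\in\{1,\dots,\Theta\}$.
\begin{enumerate}
\item In year $n\ge1$, researcher $a$ receives $\theta_a(h_{n-1}(a)+1)$ units of research potential. She must invest each unit in a paper by year $n+D$.
\item A paper has at most $k$ authors. Its size $s_p$ is the sum of their investments.
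\item At age $j$, paper $p$ has $s_pZ_p(j)$ citations, where the $Z_p$ are independent copies of $Z$.
\end{enumerate}
Thus $\xi$ is a paper's luck, and $D$ says how long work can accumulate before publication. The \emph{original model} of~\cite{MMTC} has $k=2$, $D=0$, $\Theta=1$ and $Z\equiv1$.

For $q>0$ define
\[
g(q)=\int_0^1\Pr[qw\xi\ge1]\,dw=\E\Big(1-\frac1{q\xi}\Big)_+,\qquad \phi(q)=\frac{g(q)}q .
\]
To interpret these, imagine a linearly growing career in which each paper has size $q$ times the current h-index. Then $g(q)$ is the fraction of papers that count toward the index, and $\phi(q)$ is the yield per unit of effort. Throughout the paper we assume:
\begin{itemize}
\item[(A1)] $\mu:=\E\xi\ge1$ and $\E\xi^2<\infty$.
\item[(A2)] $\phi$ attains its maximum $\rho$ at a unique point $q^*$.
\item[(A3)] $k/q^*$ is an integer, or $D\ge q^*/k$.
\end{itemize}
Since $g(q)\le\min(1,q^2\E\xi^2)$, the function $\phi$ extends continuously to $[0,\infty]$ and vanishes at both ends. The predicted slope, shape and constant are
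\[
m_a=k\rho\,\theta_a,\qquad \Lambda(y)=\frac{g(q^*/y)}{g(q^*)},\qquad \alpha=\int_0^\infty\Lambda(y)\,dy=\frac{\mu}{2\rho}.
\]

The original model satisfies (A1)--(A3), with $q^*=2$, $m_a=1/2$, $\Lambda(y)=(2-y)_+$ and $\alpha=2$. Every lognormal $\xi$ satisfies (A2). Indeed, $g(e^x)=\Pr[\ln\xi+\ln w\ge-x]$ for an independent uniform $w\in(0,1)$. Convolutions and tail integrals preserve log-concavity, so $\phi(e^x)$ is log-concave. It is also real analytic and nonconstant, so it has only one maximizer.

\subsection{The Academic Collaboration Game}

\begin{itemize}
\item \textbf{Players:} The researchers in $A$. Each starts with finitely many papers, whose citation counts are nondecreasing and bounded.
\item \textbf{Actions:} Each year there is a sequence of slots for every set of at most $k$ players. Players simultaneously place whole units in slots of sets to which they belong.
\item \textbf{Outcome:} Each nonempty slot becomes a paper, authored by those who invested in it.
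\item \textbf{Utility:} $\Util(a)$ is the largest $c$ such that $\liminf_n h_n(a)/n\ge c$ almost surely.
\end{itemize}
A strategy maps the history of actions and citation counts to an action. A \emph{play} is a realized infinite history. A strategy profile is \emph{$r$-stable} if no nonempty set of at most $r$ players can deviate so that each strictly gains. It is \emph{steady} if each $h_n(a)/n$ converges almost surely to a constant.

We measure a career's distance from the prediction by
\[
\err_n(a)=\Big|\frac{h_n(a)}n-m_a\Big|+\int_0^\infty\Big|\frac{F_n(a,zn)}n-m_a\Lambda\Big(\frac z{m_a}\Big)\Big|\,dz .
\]
The integral is at least $|C_n(a)/n^2-\alpha m_a^2|$. So $\err_n(a)\to0$ implies both of Hirsch's laws:
\begin{equation}\label{eq:laws}
h_n(a)\sim m_an,\qquad C_n(a)\sim\alpha\,h_n(a)^2 .
\end{equation}
A paper is \emph{$\eps$-standard} if it has exactly $k$ authors, all of equal talent, and $|s_p/(q^*m_at_p)-1|<\eps$ for its authors $a$. Let $\off_n(\eps)$ be the fraction of the potential invested in years $1,\dots,n$ that went to other papers.

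\section{Evaluation}

We begin with what one team can guarantee. We then study arbitrary plays over long periods, and finally apply the results to equilibria.

\subsection{Single-Team Game}

\begin{proposition}\label{prop:team}
Let $B$ be a set of players of equal talent $\theta$, where either $|B|=k$, or $|B|>k$ and $D\ge q^*$. After any history, and whatever the others do, the players in $B\!$ can ensure without outside coauthors that almost surely $\liminf_n h_n(a)/n\ge m:=k\rho\theta$ for all $a\in B$.
\end{proposition}

\begin{proof}
\emph{The schedule.} Let $\ell(\tau)=\ln(\tau+e)$. Let $\Gamma$ be the set of nondecreasing functions $\gamma:[0,\infty)\to[m/2,m]$ with $\gamma/\ell$ nonincreasing. Given $\gamma\in\Gamma$, put $f(\tau)=\gamma(\tau)\tau$ and $U(\tau)=\lfloor\theta\int_0^\tau f\rfloor$.

If $|B|=k$, a \emph{round} is one paper by all of $B$, and we set $d=1$. Otherwise, arrange $B$ in a circle, let a round have one paper for each arc of $k$ players, and set $d=k$. Each member is on $d$ papers per round. Let $\lambda=dq^*/(k\theta)$.

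In year $t$ of the schedule, each member sets aside units numbered $U(t-1)+1,\dots,U(t)$ and spends any others on solo papers. She can afford this if she starts the year with h-index at least $f(t)$. Round $j$ is published in year $\lceil j\lambda\rceil$. For it, each member divides units $U((j-1)\lambda)+1,\dots,U(j\lambda)$ as evenly as possible among her $d$ papers. No unit waits more than $\lceil\lambda\rceil$ years, and none waits at all if $1/\lambda$ is an integer. The schedule is therefore legal, by (A3) or by $D\ge q^*$. Each member gives each of her papers at least $\theta\lambda f((j-1)\lambda)/d-2$ units, so papers in round $j$ have size at least $q^*f((j-1)\lambda)-2k$.

\emph{Choosing $\gamma$.} Let $e_t$ be the minimum, over members and over $\gamma\in\Gamma$, of the expected number of a member's scheduled papers that have at least $\lceil f(t+1)\rceil$ citations after year $t$. Fix $w\in(0,1)$ and consider round $\lceil wt/\lambda\rceil$. Its age tends to infinity with $t$. Its papers have size at least $(q^*w-o(1))\lceil f(t+1)\rceil$, uniformly over $\Gamma$, because $\gamma/\ell$ is nonincreasing. Fatou's lemma gives
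\[
\liminf_t\frac{e_t}t\ge\frac d\lambda\int_0^1\Pr[q^*w\xi>1]\,dw=m .
\]
So there is a nondecreasing $\bar\gamma:[0,\infty)\to[m/2,m]$ tending to $m$ with $e_t\ge\lceil\bar\gamma(t+1)(t+1)\rceil+t^{2/3}$ for large $t$. Take $\gamma(\tau)=\inf_{u\le\tau}\bar\gamma(u)\ell(\tau)/\ell(u)$. This function lies in $\Gamma$, is at most $\bar\gamma$, and tends to $m$.

Say that year $t$ \emph{fails} if, for some member, the scheduled papers alone have h-index below $f(t+1)$ after that year. By Hoeffding's inequality this has probability $e^{-\Omega(t^{1/3})}$. Choose $t_0$ so that these probabilities sum to less than $1/2$ over $t\ge t_0$.

\emph{The strategy.} First raise every member's h-index to at least $f(t_0)$. To do so, each year a member of least h-index $h$ pools her potential with another member, in a paper of size at least $2(h+1)$. Since $\Pr[\xi>1/2]>0$, the least h-index almost surely cannot stay at $h$ forever. Then run the schedule, restarting from year 1 whenever a year $t\ge t_0$ fails. Leftover units go to solo papers. Every year of a run is affordable, and each run lasts forever with conditional probability at least $1/2$. Almost surely some run does, and the claim follows from $f(t)/t\to m$.
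\end{proof}

\subsection{Long Careers}

We now turn to arbitrary strategies, and first remove the noise. Let $\pi_j(y)=\Pr[Z(j)\ge y]$ and
\[
\bar F_n(a,y)=\sum_{p\ni a,\ 1\le t_p\le n}\pi_{n-t_p}(y/s_p).
\]
By Markov's inequality, $\bar F_n(a,y)\le\mu S_n(a)/y$.

\begin{lemma}\label{lem:typical}
There is a constant $K$, depending only on the parameters, such that under any strategy profile, and after any history, almost every play satisfies:
\begin{itemize}
\item[(T1)] $\avg{h_n^2}\le Kn^2$ and $\avg{S_n}\le Kn^2$ for all large $n$.
\item[(T2)] For each $a$ and $j\ge1$, $F_n(a,y)-\bar F_n(a,y)=o(n)$ uniformly over integers $y\in[n/j,jn]$.
\item[(T3)] For each $a$, $C_n(a)\le\mu S_n(a)+o(n^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
The initial papers and any fixed history affect only finitely many terms. Let $\mathcal G_t$ be generated by the entire citation sequences of papers published through year $t$. The sizes and authors of papers in year $t+1$ are $\mathcal G_t$-measurable.

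Fix $a,n,y$, and let $X$ be the part of $F_n(a,y)$ due to new papers. It is a sum of indicators whose conditional means add up to $\bar F=\bar F_n(a,y)$. Conditioning year by year gives $\E\exp(\eta X-(e^\eta-1)\bar F)\le1$ for all real $\eta$. Since $e^\eta-1\le\eta+\eta^2$ on $[-1,1]$, for $0<\eta\le1$ we get
\[
\Pr\big[\,|X-\bar F|>\eta\bar F+2\eta^{-1}\ln(ny)\,\big]\le2(ny)^{-2}.
\]
By Borel--Cantelli, almost surely, for each rational $\eta\in(0,1]$, all large $n$ and all integers $y\ge1$,
\begin{equation}\label{eq:conc}
|F_n(a,y)-\bar F_n(a,y)|\le\eta\mu S_n(a)/y+2\eta^{-1}\ln(ny)+O(1).
\end{equation}
Take $\eta=1$ and $y=h=h_n(a)$. If $n$ is large and $h\ge n$, this yields $h\le2\mu S_n(a)/h+h/2$. Hence $h_n(a)^2\le n^2+4\mu S_n(a)$ for large $n$. Let $r_n=\avg{h_n^2}^{1/2}$. Each unit of potential is counted for at most $k$ authors, so $\avg{S_n}\le k\Theta n(r_n+1)$. Together these give $r_n\le(1+8\mu k\Theta)n$, and (T1) follows. Then (T2) follows from~\eqref{eq:conc}.

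For (T3), let $Y_t=\sum_{p\ni a,\,t_p=t}s_p(\xi_p-\mu)$, where $\xi_p=\lim_jZ_p(j)$. By (T1) the total investment in year $t$ is $O(t)$, so these martingale differences have conditional variance $O(t^2)$. Thus $\sum_tY_t/t^2$ converges almost surely, and Kronecker's lemma gives $\sum_{t\le n}Y_t=o(n^2)$. Now use $Z_p\le\xi_p$.
\end{proof}

We call a play satisfying (T1)--(T3) \emph{typical}. The next definition describes the career of a randomly chosen player in such a play, viewed on a long time scale.

Let $\nu$ be a Radon measure on pairs $(t,\sigma)\in[0,\infty)\times[0,\infty]$, read as the time and size of a paper. We write $\nu I$ for $\nu(I\times[0,\infty])$. For $u,z>0$ put
\[
M(u,z)=\int_{t\le u}\frac{\Pr[\sigma\xi\ge z]}{\sigma}\,d\nu ,
\]
where the probability is over $\xi$ alone. The integrand is at most $\min(1/\sigma,\sigma\E\xi^2/z^2)$, and is taken to be zero at $\sigma\in\{0,\infty\}$. The function $M$ is nonincreasing and left-continuous in $z$.

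A \emph{fluid career} is a random triple $(\theta,x,\nu)$, with $\theta\in\{1,\dots,\Theta\}$ and $x\ge0$ a nondecreasing function on $(0,\infty)$, such that for some constant $K'$ and all $0<u<v$:
\begin{itemize}
\item[(P1)] $\E x(u)^2\le K'u^2$ and $\E\nu[0,u]\le K'u^2$.
\item[(P2)] $\nu[u,v]\ge\int_u^v\theta x$ almost surely, and $\E\nu[u,v]\le k\,\E\int_u^v\theta x$.
\item[(P3)] Almost surely, $M(t,x(t))\ge x(t)$ for almost every $t$ with $x(t)>0$.
\end{itemize}
We write $m=k\rho\theta$, which is now a random variable.

For $i=1,2,\dots$, suppose we have a typical play with $N_i$ players, a set $B_i$ of its players, and a year $n_i\ge i^2$. Call this sequence \emph{admissible} if:
\begin{itemize}
\item $\inf_i|B_i|/N_i>0$;
\item no paper from the years $[n_i/i,in_i]$ has authors both inside and outside $B_i$; and
\item for all $n\ge n_i/i$, (T1) holds, and the errors in (T2) with $j=i$ and in (T3) are at most $n/i$ and $n^2/i$, respectively.
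\end{itemize}
The last condition holds whenever each $n_i$ is large enough. Choose $a_i\in B_i$ uniformly at random, and set
\[
\theta_i=\theta_{a_i},\qquad x_i(u)=\frac{h_{\lfloor un_i\rfloor}(a_i)}{n_i},\qquad \nu_i=\frac1{n_i^2}\sum_{p\ni a_i,\ t_p\ge1}s_p\,\delta_{(t_p/n_i,\;s_p/n_i)} .
\]

\begin{lemma}\label{lem:limit}
Along a subsequence of any admissible sequence, the $a_i$ can be coupled so that $(\theta_i,x_i,\nu_i)$ converges almost surely to a fluid career. Here $x_i\to x$ locally in $L^1$ and $\nu_i\to\nu$ vaguely. Almost surely, for all $z>0$ and all $u>0$ with $\nu\{u\}=0$,
\begin{equation}\label{eq:sandwich}
M(u,z+)\le\liminf_i\frac{F_{\lfloor un_i\rfloor}(a_i,zn_i)}{n_i}\le\limsup_i\frac{F_{\lfloor un_i\rfloor}(a_i,zn_i)}{n_i}\le M(u,z).
\end{equation}
\end{lemma}

\begin{proof}
Let $K'=K\sup_iN_i/|B_i|$. By (T1), the bounds in (P1) hold for $(x_i,\nu_i)$ at each fixed $u$ once $i$ is large. With Helly's theorem this makes the triples tight. The theorems of Prokhorov and Skorokhod give the subsequence and the coupling; we then sample each $a_i$ conditionally on its triple. By monotonicity, $x_i\to x$ at continuity points of $x$. Fatou's lemma gives (P1).

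Each unit that $a_i$ receives between years $un_i$ and $vn_i-D$ enters one of her papers between years $un_i$ and $vn_i$. As $\nu[u,v]\ge\limsup_i\nu_i[u,v]$, this gives the first part of (P2). For large $i$, the papers of $B_i$ in this period are funded by $B_i$ alone, and each has at most $k$ authors. Hence $\E\nu_i(u,v)\le k\E\int_u^v\theta_ix_i+o(1)$. Apply Fatou's lemma on the left, and on the right use the uniform integrability given by the $L^2$ bound. This proves the second part for open intervals, and so for closed ones.

By (T2) and monotonicity in $y$, it suffices for~\eqref{eq:sandwich} to treat $\bar F_{\lfloor un_i\rfloor}(a_i,y_i)/n_i$ for integers $y_i$ with $y_i/n_i\to z$. Fix $0<z'<z<z''$, $u'<u$ and an age $j$. For large $i$ this quantity lies between
\[
\int_{t<u'}\frac{\Pr[\sigma Z(j)>z'']}{\sigma}\,d\nu_i\qquad\text{and}\qquad\int_{t\le u}\frac{\Pr[\sigma\xi\ge z']}{\sigma}\,d\nu_i .
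\]
Both integrands, including the restriction on $t$, are bounded and compactly supported. The first is lower semicontinuous and the second is upper semicontinuous. Pass to the limit in $i$, and then let $j\to\infty$, $u'\uparrow u$, $z''\downarrow z$ and $z'\uparrow z$. This proves~\eqref{eq:sandwich}.

Finally, let $u$ also be a continuity point of $x$, and let $0<z<x(u)$. The definition of the h-index and~\eqref{eq:sandwich} give $M(u,z)\ge x(u)$. Letting $z\uparrow x(u)$ proves (P3).
\end{proof}

We now introduce the central quantity. Given a possibly random target slope $c\ge0$, let
\[
\Phi(T)=\frac1{T^2}\,\E\int_{t\le T}\phi\Big(\frac{\sigma}{cT}\Big)\,d\nu .
\]
It measures how much the papers written by time $T$ will later help to keep the h-index above the line $cu$. On the event $c=0$, we read $\phi(\sigma/(cT))$ and $cM(u,cu)$ as zero.

\begin{lemma}\label{lem:balance}
Consider a fluid career in which almost surely $x(u)\ge cu$ for all $u$. Then $0\le\Phi\le\rho K'$, and for $0<T<T'$,
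\[
\Phi(T)-\Phi(T')=L_1+L_2+L_3+\int_T^{T'}\E\big[(c-m)x(u)\big]\frac{du}{u^2},
\]
where the following three losses are nonnegative:
\begin{align*}
L_1&=\E\int_{T<t\le T'}\Big(\rho-\phi\Big(\frac\sigma{ct}\Big)\Big)\frac{d\nu}{t^2},\\
L_2&=\int_T^{T'}\E[m\,x(u)]\frac{du}{u^2}-\rho\,\E\int_{T<t\le T'}\frac{d\nu}{t^2},\\
L_3&=\int_T^{T'}\E\big[c\,(M(u,cu)-x(u))\big]\frac{du}{u^2}.
\end{align*}
\end{lemma}

\begin{proof}
The bound on $\Phi$ follows from (P1). So does the finiteness of every term, since $c\le x(1)$ and $cM(u,cu)\le\mu\,\nu[0,u]/u$. Substituting $w=T/u$ in the definition of $g$ gives
\[
\frac1{T^2}\,\phi\Big(\frac\sigma{cT}\Big)=\int_T^\infty c\,\frac{\Pr[\sigma\xi\ge cu]}{\sigma}\,\frac{du}{u^2}.
\]
By Fubini's theorem,
\[
\Phi(T)-\Phi(T')=\int_T^{T'}\E[c\,M(u,cu)]\frac{du}{u^2}-\E\int_{T<t\le T'}\phi\Big(\frac\sigma{ct}\Big)\frac{d\nu}{t^2},
\]
which rearranges to the stated identity. We have $L_1\ge0$ because $\phi\le\rho$, and $L_2\ge0$ by (P2). When $c>0$, (P3) gives $M(u,cu)\ge M(u,x(u))\ge x(u)$, so $L_3\ge0$.
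\end{proof}

The losses charge for papers of the wrong size, for unfilled author positions, and for papers that meet the target but do not count toward the h-index. When $c=m$, the function $\Phi$ is nonincreasing, so the total loss is finite. In fact it must be zero.

\begin{lemma}\label{lem:rigid}
Consider a fluid career in which almost surely $x(u)\ge mu$ for all $u$. Then almost surely $x(u)=mu$ for all $u$, and $\nu$ is carried by the line $\sigma=q^*mt$, with time marginal $k\theta mt\,dt$. In particular, $M(1,z)=m\Lambda(z/m)$.
\end{lemma}

\begin{proof}
Take $c=m$. To \emph{rescale by $T$}, replace $x(u)$ by $x(Tu)/T$, and replace $\nu$ by $T^{-2}$ times its image under $(t,\sigma)\mapsto(t/T,\sigma/T)$. This preserves (P1)--(P3) and the hypothesis, and replaces $\Phi(u)$ by $\Phi(Tu)$.

Suppose $T_j$ is a sequence with $\Phi(T_ju)-\Phi(T_jv)\to0$ for all $0<u<v$. Let $x_j,\nu_j,M_j$ denote the career rescaled by $T_j$. Its three losses tend to zero on every fixed interval. Steps 1--3 draw consequences from this.

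\emph{Step 1: paper sizes.} For all $u,r>0$ we claim that
\begin{equation}\label{eq:sizes}
\E\,\nu_j\{(t,\sigma):t\le u,\ |\sigma-q^*mt|>r\}\to0 .
\end{equation}
On this set $\sigma/(mt)$ is bounded away from $q^*$, so by (A2) $\rho-\phi(\sigma/(mt))$ is bounded away from zero. Since $L_1\to0$, the part with $t>\eta$ has vanishing expected mass for each $\eta>0$. The rest has expected mass at most $K'\eta^2$.

\emph{Step 2: the h-index.} Fix $u_0>0$. Since $g(q^*)>0$, the support of $\xi$ contains a point $\zeta$ with $q^*\zeta>1$. Take any $\eta>0$ with $1+2\eta<q^*\zeta$, and set
\[
t_0=\frac{(1+2\eta)u_0}{q^*\zeta}<u_0,\qquad J=\big((1+\eta)mu_0,\ (1+3\eta)mu_0\big).
\]
The point $q^*mt_0\zeta$ lies in $J$, and $m$ takes finitely many values. So there are constants $r,b>0$ such that on
\[
Q=\{(t,\sigma):|t-t_0|\le r,\ |\sigma-q^*mt|\le r\}
\]
we have $0<t<u_0$ and $\Pr[\sigma\xi\in J]/\sigma\ge b$. The first part of (P2) gives $\nu_j[t_0-r,t_0+r]\ge2rmt_0$. By~\eqref{eq:sizes}, $\nu_j(Q)\ge rmt_0$ with probability tending to one.

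If also $x_j(u_0)\ge(1+3\eta)mu_0$, then $J\subseteq[mu,x_j(u))$ for all $u\in[u_0,(1+\eta)u_0]$. For almost all such $u$, (P3) gives
\[
M_j(u,mu)-x_j(u)\ge M_j(u,mu)-M_j(u,x_j(u))\ge brmt_0 .
\]
Since $L_3\to0$, it follows that $\Pr[x_j(u_0)\ge(1+3\eta)mu_0]\to0$. As $\eta$ can be arbitrarily small, the hypothesis and (P1) yield $\E|x_j(u_0)-mu_0|\to0$.

\emph{Step 3: the value of $\Phi$.} The measure $\E[mx_j(t)]\,dt-\rho\,\E\nu_j(dt)$ is nonnegative by (P2). Since $L_2\to0$, its mass on compact subsets of $(0,\infty)$ tends to zero. With Step 2 and (P1), this shows that $\rho\,\E\nu_j(dt)\to\E[m^2]\,t\,dt$ in total variation on $[0,1]$. By~\eqref{eq:sizes} and the uniform continuity of $\phi$,
\[
\Phi(T_j)=\E\int_{t\le1}\phi(q^*t)\,d\nu_j+o(1)\ \longrightarrow\ \frac{\E[m^2]}\rho\int_0^1\phi(q^*t)\,t\,dt .
\]

\emph{Step 4: there is no loss.} The function $\Phi$ is monotone and bounded, so it has limits at $0$ and $\infty$. Steps 1--3 therefore apply both to $T_j=1/j$ and to $T_j=j$. They show that the two limits agree, so $\Phi$ is constant. We may now apply the same steps to $T_j=1$. Almost surely $x(u)=mu$ and $\nu$ is carried by $\sigma=q^*mt$, and moreover $\rho\,\E\nu(dt)=\E[m^2]\,t\,dt$. Since $L_3=0$, for almost every $u$ we have $M(u,mu)=mu$ almost surely.

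\emph{Step 5: individual publication rates.} So far the time marginal of $\nu$ is known only on average. Let $R(u)=\int_{t\le u}\sigma^{-1}d\nu$. By Step 4, $\E\,dR$ has a bounded density, so any fixed time is almost surely not an atom of $dR$. Let $V=1/(q^*\xi)$, independent of the career. For almost every $u$, almost surely,
\[
mu=M(u,mu)=\E_V\big[R(u)-R(Vu);\ V<1\big].
\]
The function $R_0(u)=k\theta u/q^*$ solves the same equation, because $\E[1-V;V<1]=g(q^*)$. Let $\Delta(u)=\E|R(u)-R_0(u)|$. It is continuous, and $\beta=\sup_u\Delta(u)/u$ is finite. Subtracting the two equations gives
\[
\Pr[V<1]\,\Delta(u)\le\E[\Delta(Vu);V<1]\le\beta u\,\E[V;V<1]
\]
for almost every $u$. Since $\E[V;V<1]<\Pr[V<1]$, we get $\beta=0$. Thus $R=R_0$, which gives the stated marginal. Finally,
\[
M(1,z)=\frac{k\theta}{q^*}\int_0^1\Pr[q^*mt\xi\ge z]\,dt=m\Lambda(z/m).\qedhere
\]
\end{proof}

\subsection{Multi-Player Game}

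We transfer Lemma~\ref{lem:rigid} back to the game. The result is uniform in the number of players and tolerates a small fraction of exceptions.

\begin{proposition}\label{prop:robust}
For every $\eps>0$ there is $\delta>0$, depending only on $\eps$ and the parameters, with the following property. In any typical play where at least $(1-\delta)N$ players have $\liminf_nh_n(a)/n\ge m_a-\delta$,
\begin{equation}\label{eq:concl}
\avg{\err_n}\le\eps\quad\text{and}\quad\off_n(\eps)\le\eps\qquad\text{for all large }n.
\end{equation}
\end{proposition}

\begin{proof}
Otherwise, for each $i$ there is a counterexample with $\delta=1/i$. Let $B_i$ consist of all its players. Choose a year $n_i$ at which one of the inequalities fails. Take it so large that the sequence is admissible, and that the stated players have $h_n(a)\ge(m_a-2/i)n$ for all $n\ge n_i/i$. Lemma~\ref{lem:limit} gives a fluid career with $x(u)\ge mu$, which Lemma~\ref{lem:rigid} identifies.

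By uniform integrability, $\E|x_i(1)-m_{a_i}|\to0$. Let $I_i$ be the total potential invested through year $n_i$, divided by $N_in_i^2$. No more is invested than is received, so
\begin{equation}\label{eq:invest}
\limsup_iI_i\le\E\int_0^1\theta x=\E[\theta m]/2 .
\end{equation}
Let $f_i(z)=F_{n_i}(a_i,zn_i)/n_i$. Since $\Lambda$ is continuous, \eqref{eq:sandwich} gives $f_i(z)\to m\Lambda(z/m)$ almost surely for all $z>0$. By (T3) and~\eqref{eq:invest},
\[
\limsup_i\E\int_0^\infty f_i\le\mu k\limsup_iI_i\le\alpha\,\E[m^2]=\E\int_0^\infty m\Lambda(z/m)\,dz .
\]
The lemmas of Fatou and Scheff\'e now give $\E\int|f_i(z)-m\Lambda(z/m)|\,dz\to0$. Almost surely $m_{a_i}=m$ for large $i$, so $\avg{\err_{n_i}}\to0$.

Next let $\eta=\min(\eps,1/(2\Theta))$, and let $G_i$ be the open set where $0<t<1$ and $|\sigma/(q^*m_{a_i}t)-1|<\eta$. By Fatou's lemma, $\liminf_i\E\nu_i(G_i)\ge k\E[\theta m]/2$. By the choice of $\eta$, a paper cannot meet the size condition for two authors of different talent. So a paper that is not $\eps$-standard is counted for at most $k-1$ authors, and
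\[
\E\nu_i(G_i)\le\big(k-\off_{n_i}(\eps)\big)I_i .
\]
With~\eqref{eq:invest} this gives $\off_{n_i}(\eps)\to0$. Both inequalities thus hold at $n_i$ for large $i$ in the subsequence, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and allow arbitrary initial citation profiles.
\begin{itemize}
\item[(a)] For every $\eps>0$ there is $N_0$, depending only on $\eps$ and the parameters, such that every $k$-stable profile with $N\ge N_0$ players almost surely satisfies~\eqref{eq:concl}.
\item[(b)] Let $N$ be arbitrary, and let every nonempty talent class have at least $k$ members. In every $k$-stable profile that gives equal utility to players of equal talent, almost surely $\err_n(a)\to0$ for all $a$ and $\off_n(\eps)\to0$ for all $\eps>0$. In particular, every player obeys~\eqref{eq:laws}.
\item[(c)] In the original model, part (a) also holds for every steady profile that is an equilibrium under the overtaking criterion of~\cite{MMTC}.
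\end{itemize}
\end{theorem}

\begin{proof}
If $k$ players of equal talent had $\Util(a)<m_a$, they would all gain by following Proposition~\ref{prop:team}. So each talent class has at most $k-1$ such players. For (a), apply Lemma~\ref{lem:typical} and Proposition~\ref{prop:robust} with $N_0=(k-1)\Theta/\delta$. In (b) there can be no such players, so Proposition~\ref{prop:robust} applies for every $\eps$.

For (c), two players with limiting slopes below $1/2$ would each gain an amount tending to infinity by the same deviation, and so would overtake. In the original model this deviation is a fixed sequence of actions, and the deviators' citation profiles determine the year. It is therefore also a strategy in the sense of~\cite{MMTC}. The rest is as in (a).
\end{proof}

Parts (a) and (b) assume nothing about the regularity of careers. Linear growth, the effort per paper and the sorting of coauthors are all consequences of stability. We next show that the outcome can withstand coalitions of any size.

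\begin{theorem}\label{thm:strong}
Assume (A1)--(A3). Suppose that the size of every talent class is divisible by $k$, or that $D\ge q^*$ and every nonempty class has at least $k$ members. Then some profile is $N$-stable after every history, and under it almost surely $\err_n(a)\to0$ for all $a$.
\end{theorem}

\begin{proof}
Partition the players into groups to which Proposition~\ref{prop:team} applies. The \emph{plan} is for each group to follow that proposition. If anyone departs from the plan in year $n$, the years $n+1,\dots,n^3$ form a \emph{pause}, in which everyone is to work alone. Departures during a pause are ignored, and afterwards the plan restarts. After any history, conforming gives $\err_n(a)\to0$ by Propositions~\ref{prop:team} and~\ref{prop:robust}. Hence $\Util(a)=m_a$.

Suppose a set $B$ deviates and all its members gain. Then for some $\eta>0$, almost every play is typical and has $h_n(a)\ge(m_a+\eta)n$ for all $a\in B$ and large $n$.

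Consider first such a play with infinitely many pauses. During a pause no outsider writes with $B$. We obtain an admissible sequence by taking $B_i=B$ and letting $n_i$ be the square of a sufficiently late year that triggers a pause. Its fluid limit has $x(u)\ge(m+\eta)u$. Lemma~\ref{lem:balance} with $c=m+\eta$ and $T=1$ gives $\rho K'\ge\eta^2\ln T'$ for every $T'>1$, which is impossible.

So almost surely there are finitely many pauses, and the plan is followed forever after one of its starts. Apply Proposition~\ref{prop:team} to each of the countably many starts. Almost surely every player has $\liminf_nh_n(a)/n\ge m_a$. Proposition~\ref{prop:robust} then gives $h_n(a)/n\to m_a$, again a contradiction.
\end{proof}

This covers the original model for every even $N$. The deviation that upsets fixed partnerships in~\cite{MMTC} uses the continued investment of abandoned partners. Here that investment stops during the pauses.

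Finally, we consider welfare. Let $W=\sum_a\theta_a\Util(a)$. In a steady profile this is the growth rate of the community's yearly research potential. When $\Theta=1$ it is the sum of utilities.

\begin{theorem}\label{thm:welfare}
Assume (A1)--(A3), and let $W^*=k\rho\sum_a\theta_a^2$. Every steady profile has $W\le W^*$, and every $k$-stable profile has $W\ge(1-(k-1)\Theta^3/N)\,W^*$. Thus, relative to steady profiles, the price of anarchy is at most $1+O(1/N)$. Under the hypothesis of Theorem~\ref{thm:strong}, an $N$-stable steady profile attains $W^*$.
\end{theorem}

\begin{proof}
Take a typical play of a steady profile in which the slopes converge to $c_a=\Util(a)$. With $B_i=A$, its fluid limit has $x(u)=cu$, where $(m,c)$ is distributed as $(m_a,c_a)$ for a uniform player $a$. Lemma~\ref{lem:balance} gives $\E[(c-m)c]\ln T'\le\rho K'$ for all $T'>1$. Hence $\sum_ac_a^2\le\sum_am_ac_a$. By Cauchy--Schwarz,
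\[
\Big(\sum_am_ac_a\Big)^2\le\sum_am_a^2\sum_ac_a^2\le\sum_am_a^2\sum_am_ac_a ,
\]
so $W\le W^*$. In a $k$-stable profile at most $(k-1)\Theta$ players have utility below $m_a$. Each accounts for at most $k\rho\Theta^2$ of $W^*$, while $W^*\ge k\rho N$. The last claim follows from Theorem~\ref{thm:strong}.
\end{proof}

\section{Discussion}

The results separate Hirsch's two constants. The slope $m_a=k\rho\theta_a$ is proportional to both talent and team size, so it cannot distinguish between them. The constant $\alpha$ and the shape $\Lambda$ depend only on the law of $\xi$, and do not change when $\xi$ is rescaled. Since $(1-1/y)_+\le y/4$, we always have $\alpha\ge2$, the lower bound that Hirsch anticipated.

For lognormal luck with log-variance $\varsigma^2$, the condition $\phi'(q^*)=0$ gives
\[
\alpha=\frac{e^{\varsigma^2/2+\varsigma z}}{\mathcal N(z)},\qquad\text{where}\quad\mathcal N(z)=2e^{\varsigma^2/2-\varsigma z}\,\mathcal N(z-\varsigma)
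\]
and $\mathcal N$ is the standard normal distribution function. Radicchi et al.~\cite{RFC} fit $\varsigma^2=1.3$ across disciplines, with individual fields ranging from $1.0$ to $1.8$. Numerically, $\varsigma^2=1.0,\ 1.3,\ 1.8$ give $\alpha\approx3.4,\ 3.7,\ 4.2$, all within Hirsch's range. This agreement is only suggestive. Those fits pool papers by different authors, so they measure more than luck, and a non-strategic model gives a similar value~\cite{Yong}.

The analysis has limits. Growth-rate utility ignores gains of size $o(n)$, and we do not claim that the profile of Theorem~\ref{thm:strong} is stable under overtaking. The welfare bound leaves open how much oscillating play can add. The compactness argument gives no rate of convergence, which would be needed to treat careers of realistic length. Retirement, and papers whose citations grow without bound, are also outside the model.

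\begin{thebibliography}{99}
\bibitem{AB} M. Ackerman and S. Br\^anzei. The authorship dilemma: Alphabetical or contribution? arXiv:1208.3391, 2012.
\bibitem{Aumann} R. J. Aumann. Acceptable points in general cooperative $n$-person games. In \emph{Contributions to the Theory of Games IV}, 1959.
\bibitem{Burrell} Q. L. Burrell. Hirsch's h-index: A stochastic model. \emph{J. Informetrics}, 1, 2007.
\bibitem{Dai} J. G. Dai. On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models. \emph{Ann. Appl. Probab.}, 5, 1995.
\bibitem{Hirsch} J. E. Hirsch. An index to quantify an individual's scientific research output. \emph{PNAS}, 102, 2005.
\bibitem{KO} J. Kleinberg and S. Oren. Mechanisms for (mis)allocating scientific credit. In \emph{STOC}, 2011.
\bibitem{MMTC} Q. Ma, S. Muthukrishnan, B. Thompson, and G. Cormode. Modeling collaboration in academia: A game theoretic approach. In \emph{WWW Workshop on Big Scholarly Data}, 2014. arXiv:1407.2220.
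\bibitem{McKenzie} L. W. McKenzie. Turnpike theory. \emph{Econometrica}, 44, 1976.
\bibitem{RFC} F. Radicchi, S. Fortunato, and C. Castellano. Universality of citation distributions: Toward an objective measure of scientific impact. \emph{PNAS}, 105, 2008.
\bibitem{Rubinstein} A. Rubinstein. Strong perfect equilibrium in supergames. \emph{Int. J. Game Theory}, 9, 1980.
\bibitem{Sinatra} R. Sinatra, D. Wang, P. Deville, C. Song, and A.-L. Barab\'asi. Quantifying the evolution of individual scientific impact. \emph{Science}, 354, 2016.
\bibitem{WSB} D. Wang, C. Song, and A.-L. Barab\'asi. Quantifying long-term scientific impact. \emph{Science}, 342, 2013.
\bibitem{Yong} A. Yong. Critique of Hirsch's citation index: A combinatorial Fermi problem. \emph{Notices AMS}, 61, 2014.
\end{thebibliography}

\end{document}
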